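# On the Redundancy of Convex Search Sets in Feedforward Neural Network Weight Spaces

Claude

*Autonomous unpublished manuscript*

Interchanges and sign flips of hidden units form a group $G$ that preserves the function computed by a *tanh* multilayer perceptron. Chen, Lu, and Hecht-Nielsen described a wedge that represents every weight vector and has no two equivalent vectors in its interior. Its closure, however, contains entire orbits of $G$. This paper asks how much better another closed convex set with the same two properties can be, as measured by the largest number of equivalent vectors it contains. For one hidden layer of $M$ units with $d$ weights attached to each, every such set contains $\#G$ equivalent vectors if $d>M$. If $d\le M$, the best possible number lies between $(d/e)^M$ and $(2d+3)^M$. For two or more hidden layers of equal width $M$, every such set whose images meet face to face contains $(\#G)^{1-o(1)}$ equivalent vectors as $M\to\infty$. For any architecture with $N$ hidden units, at least two per layer, every such set contains at least $2^{N/24}$. A consequence for constrained learning with one hidden layer is derived.

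## 1 Introduction

We work with the fully connected multilayer perceptron in the notation of Chen *et al.* (1993). There are $K\ge3$ layers, with $M_l$ units on layer $l$, $n=M_1$ inputs, and $m=M_K$ linear outputs. Hidden units use *tanh*, every noninput unit has a bias, and every hidden layer has at least two units. We write $N$ for the number of hidden units, $W=R^q$ for weight space, and $\mathbf y'(\mathbf x,w)$ for the network output.

Interchanging two hidden units of a layer leaves $\mathbf y'$ unchanged. So does negating all weights into and out of one hidden unit. These linear maps generate a group $G$ of order

$$\#G=\prod_{l=2}^{K-1}2^{M_l}M_l!$$

Vectors in one orbit of $G$ are *equivalent*, or *copies* of each other. Chen *et al.* call the orbit of an optimum a *throng*.

Improving on Hecht-Nielsen (1990), they showed that a search for weights can be confined to the wedge in which the biases of each hidden layer are positive and decreasing. Some boundary points must be added to represent every orbit, and they suggest simply using the closed wedge. But any vector whose hidden biases vanish has all its copies in the closed wedge, and generically there are $\#G$ of them.

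One might blame this on a poor choice of inequalities, since the wedge ignores every weight except the biases. We therefore ask: *how many equivalent weight vectors must a closed convex search set contain, however its walls are chosen?*

The closest earlier work is that of Verschae *et al.* (2023) on symmetry breaking in integer programming. They exhibit a permutation group for which one standard polyhedron retains exponentially many equivalent binary vectors, while a better polyhedron retains one. Dym *et al.* (2024) show that points in two or more dimensions cannot be put in a canonical order continuously. Their lower bound for continuous weighted choices of order is linear in the number of points. The practical shortcomings of ordering constraints are also familiar from mixture models (Stephens 2000). We know of no earlier exponential lower bound that applies to every convex choice of constraints on weight space.

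Section 2 develops the tilings generated by convex search sets. Section 3 finds whole orbits inside these sets. Section 4 answers the question for one hidden layer, up to a constant factor per unit. Section 5 treats deep networks. Section 6 draws a consequence for learning and states what remains open.

## 2 Convex Search Sets and Their Tilings

In this section we define the quantity to be studied and show how to bound it locally.

**Definition 1.** A *convex search set* is a closed convex set $C\subset W$ whose images $gC$, $g\in G$, cover $W$ and have pairwise disjoint interiors. Its *redundancy* is

$$R(C)=\max_{w\in W}\#(C\cap Gw)$$

Redundancy counts distinct vectors, so a vector does not contribute merely by having a large stabilizer.

**Definition 2.** A *tiling* of a real vector space $V$ is a finite family of closed convex sets that contain the origin, cover $V$, and have nonempty, pairwise disjoint interiors. It is *face to face* if any two tiles intersect in a face of both. A convex search set is face to face if the tiling by its images is.

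The basic examples are the *Dirichlet domains*

$$D(a)=\{w: a\cdot w\ge a\cdot gw\ \text{ for all } g\in G\}$$

where the reference vector $a$ has trivial stabilizer. These select the copy of $w$ nearest to $a$. They are face to face, being the normal cones at the vertices of the convex hull of $Ga$. The closed wedge is $D(a)$ when the biases of $a$ on hidden layer $l$ are $M_l,\dots,2,1$ and its other weights vanish.

**Lemma 1.** *In a tiling with $r$ tiles, each tile $T$ is an intersection of at most $r-1$ closed half-spaces bounded by hyperplanes through the origin. If a linear involution $t$ permutes the tiles and $tT\ne T$, then there is a nonzero linear functional $\lambda$ with $\lambda\circ t=-\lambda$ and $\lambda\ge0$ on $T$.*

**Proof.** Separate $T$ from each other tile by a hyperplane, which must contain the origin. The intersection of the corresponding open half-spaces contains the interior of $T$ and misses every other tile. Its closure is therefore $T$.

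For the second statement, take $\phi\ne0$ with $\phi\ge0$ on $T$ and $\phi\le0$ on $tT$. Then $\lambda=\phi-\phi\circ t$ is positive on the interior of $T$. □

Thus tiles are polyhedral cones. The *lineality space* of a cone is the largest subspace it contains. We will use two standard properties of face to face tilings.

- All tiles have the same lineality space, because every face of a cone contains that cone's lineality space.
- For any subspace $U$, the distinct sets $T\cap U$ with nonempty interior in $U$ form a face to face tiling of $U$, called the *restriction*. Indeed, two such sets meet in a common face, so they coincide if their interiors meet.

Now let a finite linear group $H$ permute the tiles of a tiling $\Sigma$. Write $R(H,\Sigma)$ for the largest number of points of one $H$-orbit in one tile, and $\sigma(H,\Sigma)$ for the number of orbits of tiles. For a convex search set these are $R(C)$ and $1$.

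**Definition 3.** The *localization* of $(H,\Sigma)$ at $w$ is the pair $(H_w,\Sigma_w)$. Here $H_w$ is the stabilizer of $w$, and $\Sigma_w$ consists of the tangent cones

$$\{y: w+\epsilon y\in T\text{ for all small }\epsilon>0\}$$

of the tiles $T$ containing $w$.

**Lemma 2.** *The family $\Sigma_w$ is an $H_w$-invariant tiling, and is face to face if $\Sigma$ is. Moreover, $R(H,\Sigma)\ge R(H_w,\Sigma_w)$, and*

$$\sigma(H_w,\Sigma_w)=\sum_T \#\{\text{orbits of the stabilizer of }T\text{ on }T\cap Hw\}\tag{2.1}$$

*where $T$ runs over representatives of the $H$-orbits of tiles.*

**Proof.** Near $w$, the tiles coincide with their translated tangent cones, and faces correspond to faces. This gives the first statement. If $y_1,\dots,y_r$ are distinct $H_w$-equivalent points of one tangent cone, then for small $\epsilon$ the points $w+\epsilon y_i$ are distinct equivalent points of one tile. Finally, both sides of equation 2.1 count the $H$-orbits of pairs $(T,w')$ with $w'\in T\cap Hw$. □

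## 3 Whole Orbits in a Search Set

A convex search set may have as many as $\#G-1$ walls. The next lemma shows that a single functional is enough to find orbits that none of these walls can separate.

**Lemma 3.** *Let $H$ be a finite linear group and $T$ a polyhedral cone whose images under $H$ cover $V$. There is a linear functional $f$ such that $T$ contains the invariant subspace*

$$Y=\{y: f(hy)=0\text{ for all }h\in H\}$$

**Proof.** Write $T=\{\phi_1\ge0,\dots,\phi_r\ge0\}$ and put $f=\sum\phi_i$. Then $T\cap\ker f$ is the lineality space $\Lambda$ of $T$. Every $y\in Y$ has a copy in $T$, and that copy lies in $\ker f$. Hence $Y\subset\bigcup_h h\Lambda$. A real vector space is not a finite union of proper subspaces, so $Y\subset h\Lambda$ for one $h$. Since $Y$ is invariant, $Y\subset\Lambda$. □

For a network with one hidden layer we write $M=M_2$ and $d=n+m+1$. Thus $d$ counts the weights attached to a hidden unit.

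**Theorem 1.** *Let $C$ be a convex search set. If the network has one hidden layer and $d>M$, then $R(C)=\#G$. At any depth, if $n\ge M_2$, then $R(C)\ge2^{M_2}M_2!$.*

**Proof.** With one hidden layer, let $f_i\in R^d$ be the coefficients of the functional of Lemma 3 on the weights of unit $i$. Choose $z\ne0$ orthogonal to $f_1,\dots,f_M$. Give unit $i$ the weights $iz$ and set the output biases to zero. This vector has $2^MM!$ distinct copies, and $f$ vanishes on all of them. By Lemma 3 they lie in $C$.

For the second statement, apply the same argument to the $n+1$ incoming weights of the units on layer 2, with all other weights zero. □

For one hidden layer with $d>M$, therefore, no convex search set improves on the wedge.

## 4 Networks with One Hidden Layer

When $d\le M$, the vector $z$ need not exist. We recover it by localizing until the units fall into small groups. Verschae *et al.* (2023) use successive stabilizers to construct convex domains. Here they serve to analyze an arbitrary one.

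**Definition 4.** Let $V=(R^d)^\nu$. We call its factors *slots*, and write $pe_i$ for the vector with $p\in R^d$ in slot $i$ and zero elsewhere. A *block group* is given by a partition of the slots into blocks, each declared *signed* or *plain*. It consists of all signed permutations within signed blocks and all permutations within plain blocks.

**Lemma 4.** *Let $\Sigma$ be a tiling invariant under a block group $H$. Let $J$ be a subset of a block $B$, and put $w=\sum_{i\in J}pe_i$. For $p$ outside finitely many hyperplanes,*

$$\sigma(H_w,\Sigma_w)\le\sigma(H,\Sigma)$$

*The group $H_w$ is the block group obtained by splitting $B$ into a plain block $J$ and a block $B\setminus J$ of the original type.*

**Proof.** The description of $H_w$ holds for every $p\ne0$.

Let $t\in H$ be the sign flip of a slot $i$, or the interchange of slots $i,j$ with sign $\varepsilon=\pm1$. If $tT\ne T$, Lemma 1 gives a functional that is nonnegative on $T$ and has the form $\mu(x_i)$ or $\mu(x_i-\varepsilon x_j)$, respectively, with $\mu\ne0$. Choose $p$ so that $\mu(p)\ne0$ for all these finitely many pairs $(T,t)$.

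Suppose two copies $w',w''$ of $w$ lie in $T$, occupying the sets of slots $J',J''$. Pair the slots of $J'\setminus J''$ with those of $J''\setminus J'$. We obtain $w''$ from $w'$ by interchanging each pair with the appropriate sign and flipping the common slots where the signs differ. These involutions belong to $H$ and act on disjoint sets of slots.

If one of them moved $T$, its functional would take the values $\mu(p)$ and $-\mu(p)$, in some order, at $w'$ and $w''$. This contradicts nonnegativity on $T$. So all of them stabilize $T$, and every term in equation 2.1 is at most 1. □

For the upper bound we need an incidence estimate. It is a consequence of Whiteley's (1989) theorem on liftings of generic pictures, and we include a direct proof.

**Lemma 5.** *Let the coordinates of $a_1,\dots,a_M\in R^d$ be algebraically independent over the rationals. Let $h_1,\dots,h_r$ be distinct affine functions on $R^d$, and let $v_1,\dots,v_M$ be real numbers. Then $h_\alpha(a_j)=v_j$ for at most $(d+1)r+M$ pairs $(\alpha,j)$.*

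**Proof.** Regard the equalities that hold as homogeneous linear equations in the $(d+1)r+M$ unknowns $\xi=(h,v)$. If there are more equations than unknowns, choose a minimal dependent subsystem $\Phi(a)\xi=0$. Its dependence $\omega=(\omega_{\alpha j})$ is unique up to scale and has no zero entry. Being a dependence means that

$$\sum_j\omega_{\alpha j}\,(a_j,1)=0\ \text{ for each }\alpha,\qquad \sum_\alpha\omega_{\alpha j}=0\ \text{ for each }j\tag{4.1}$$

By algebraic independence, the rank of $\Phi$ is maximal at $a$, and hence constant nearby. So the given solution $\xi$ extends smoothly to nearby values of $a$. Differentiate $\Phi\xi=0$ with respect to coordinate $c$ of $a_j$ and multiply by $\omega$. Writing $y_\alpha$ for the linear part of $h_\alpha$, we get

$$\sum_\alpha\omega_{\alpha j}\,y_{\alpha c}=0$$

Thus $(\omega_{\alpha j}y_{\alpha c})$ also satisfies equations 4.1. By uniqueness, all functions occurring in the subsystem have the same linear part. The second of equations 4.1 shows that two of them agree at some $a_j$. These two are then equal, a contradiction. □

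**Theorem 2.** *Suppose the network has one hidden layer and $d\le M$. Every convex search set satisfies $R(C)\ge(d/e)^M$. Some convex search set satisfies both $R(C)\le(2d+3)^M$ and $R(C)<\#G$.*

**Proof.** The subspace of output biases is fixed by $G$ and lies in every tile. We discard it and work in $(R^d)^M$, where $G$ is the block group with one signed block.

*Lower bound.* Write $M=(d-1)+kd+r$ with $0\le r<d$. Repeated use of Lemma 4 produces a block group $H$ with one signed block of size $d-1$, $k$ plain blocks of size $d$, and one plain block of size $r$. The localized tiling still has a single orbit of tiles. So Lemma 3 applies to any tile $T$ and gives a functional $f=(f_1,\dots,f_M)$.

For each block $B$ we choose a vector $z_B\ne0$ and numbers $c_i$, $i\in B$.

- In the signed block, $z_B$ is orthogonal to all $f_i$ with $i\in B$, and the $c_i$ are distinct and positive.
- In a plain block, $z_B$ is orthogonal to all $f_i-f_j$ with $i,j\in B$, and the $c_i$ are distinct with sum zero.

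Each $z_B$ is subject to at most $d-1$ independent conditions, so it exists. The vector

$$y=\sum_B\sum_{i\in B}c_i\,z_Be_i\tag{4.2}$$

has trivial stabilizer in $H$, and $f$ vanishes on its orbit. By Lemmas 2 and 3,

$$R(C)\ge\#H=2^{d-1}(d-1)!\,(d!)^k\,r!$$

Now $d!\ge e(d/e)^d$, which also gives $(d-1)!\ge(d/e)^{d-1}$. Further, $r!\ge(r/e)^r\ge(d/e)^re^{-d/e}$. Since $d\ge3$, we have $2^{d-1}\ge e^{d/e}$. Multiplying gives $R(C)\ge(d/e)^M$.

*Upper bound.* Take $C=D(a)$ with $a$ as in Lemma 5, and fix $x\in(R^d)^M$. Let $y_\alpha$ run over the distinct slot values of $x$ up to sign, with multiplicities $\mu_\alpha$. The copies $x'$ of $x$ in $C$ are those maximizing $\sum_j a_j\cdot x'_j$. By duality for the transportation problem, there are numbers $u_\alpha,v_j$ with

$$|y_\alpha\cdot a_j|\le u_\alpha+v_j$$

such that the maximum equals $\sum\mu_\alpha u_\alpha+\sum v_j$. Hence a maximizing copy can have $x'_j=\pm y_\alpha$ only if $\pm y_\alpha\cdot a_j-u_\alpha=v_j$.

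There are at most $2M$ distinct affine functions $s\mapsto\pm y_\alpha\cdot s-u_\alpha$. Let $t_j$ of them take the value $v_j$ at $a_j$. Lemma 5 gives $\sum t_j\le(2d+3)M$. The number of copies in $C$ is therefore at most $\prod t_j\le(2d+3)^M$.

Finally, suppose all copies of $x$ lie in $C$. Comparing copies that differ by one sign flip gives $a_j\cdot x_i=0$ for all $i,j$. The $a_j$ span $R^d$, so $x=0$. Thus $R(C)<\#G$. □

For example, a network with 10 inputs, 100 hidden units, and one output has 1201 weights. Each of its convex search sets contains more than $10^{64}$ copies of some weight vector.

## 5 Deep Networks

In a deep network, the symmetries of one layer act on the weights attached to its neighbors, so $G$ is no longer a block group. We deal with this by holding a few units of each layer fixed. What remains is a block group of comparatively small index.

**Theorem 3.** *Suppose the network has $L\ge2$ hidden layers, each of width $M$. Every face to face convex search set satisfies*

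$$R(C)\ge\left(\frac{M}{15\,(\log_2 2M)^2}\right)^{N}$$

*In particular, $R(C)\ge(\#G)^{1-o(1)}$ as $M\to\infty$, uniformly in $L$, $n$, and $m$.*

**Proof.** The second statement follows from the first because $\#G\le(2M)^N$. Put $\beta=\log_2 2M$ and $b=\lfloor M/\beta^2\rfloor$. The bound is trivial if $b<3$, so assume $b\ge3$.

Designate $2b$ units of each hidden layer as *anchors*, and call the other hidden units *free*. For each hidden layer, choose a neighboring hidden layer. Assign to each free unit the $2b$ weights joining it to the anchors of that neighbor. No weight is assigned twice. These coordinates span a subspace

$$V\cong(R^{2b})^{L(M-2b)}$$

on which the group $\Gamma$ of signed permutations of free units acts as a block group. Restrict the tiling to $V$. Each restricted tile lies in an original tile, and the number of $\Gamma$-orbits of tiles is at most

$$\sigma_0=\#G/\#\Gamma\le(2M)^{2bL}$$

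Use Lemma 4 to divide the free units of each layer into plain blocks of size $b$ and at most one smaller plain block. This leaves at most $\sigma_0$ orbits of tiles, and a group of order at least $(b/e)^{L(M-3b)}$.

We now repeat the following step. Let $(H,\Sigma)$ be the current pair, with $\sigma$ orbits of tiles and common lineality space $\Lambda$. Suppose some slot $j$, in a block $B$ of size at least two, satisfies

$$\Lambda\cap R^{2b}e_j=\{0\}\tag{5.1}$$

The tiles of the restriction of $\Sigma$ to $R^{2b}e_j$ contain no line. By Lemma 1 there are at least $2b+1$ of them. Choose $p_0,\dots,p_{2b}$ in the interiors of different restricted tiles, avoiding all intersections $T\cap R^{2b}e_j$ of lower dimension.

Each tile of $\Sigma$ contains at most one of the points $p_\alpha e_j$. By symmetry the same holds with any $i\in B$ in place of $j$. Summing equation 2.1 over $\alpha$ gives

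$$\sum_{\alpha=0}^{2b}\sigma(H_{p_\alpha e_j},\Sigma_{p_\alpha e_j})\le\sigma\,\#B\le\sigma b$$

So at one of these points the localization has fewer than $\sigma/2$ orbits of tiles. Localize there. This makes $j$ a block by itself, and divides $\#H$ by at most $b$.

There is always at least one orbit of tiles, so the process stops after at most $\log_2\sigma_0\le2bL\beta$ steps. At that point equation 5.1 fails in every block $B$ of size at least two. Since $\Lambda$ is $H$-invariant, each such block has a vector $z_B\ne0$ with $z_Be_i\in\Lambda$ for all $i\in B$.

Form $y$ as in equation 4.2, using these blocks and distinct $c_i$. Its stabilizer in $H$ is trivial. Its orbit lies in $\Lambda$, and hence in every tile. By Lemma 2,

$$R(C)^{1/L}\ge(b/e)^{M-3b}\,b^{-2b\beta}\ge(b/e)^M\,b^{-b(2\beta+3)}$$

Because $\log_2b\le\beta-2$, we have $b(2\beta+3)\log_2b\le2b\beta^2\le2M$. Thus $R(C)\ge\bigl(b/(4e)\bigr)^N$. The theorem follows from $b\ge3M/(4\beta^2)$ and $16e/3<15$. □

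Theorem 3 covers every Dirichlet domain. Without the face to face hypothesis, restricted tiles can overlap partially, and the argument fails. We next prove a weaker bound that needs no such hypothesis. It adapts the parity argument that Alon *et al.* (2002) used for partitions of discrete boxes.

**Theorem 4.** *For every architecture of Section 1, every convex search set satisfies $R(C)\ge2^{N/24}$.*

**Proof.** Group the units of the even hidden layers, or those of the odd hidden layers, into disjoint pairs within layers. Since $\lfloor M_l/2\rfloor\ge M_l/3$, one of the two choices yields $k\ge N/6$ pairs. We show that $R(C)\ge2^{k/4}$.

Let $H$ be generated by the interchanges $t_1,\dots,t_k$ of the pairs. No weight is attached to two different pairs, so

$$W=X\oplus V_1\oplus\cdots\oplus V_k$$

where $t_i$ negates $V_i$ and fixes the other summands. Each $V_i$ has dimension at least two.

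Localize at a generic $w\in X$. Inspection of the biases shows that its stabilizer is $H$. Every wall through $w$ contains $X$, so we obtain a tiling of $\bigoplus V_i$ whose tiles are permuted freely by $H$. By equation 2.1, the number $s$ of orbits of tiles equals $\#(C\cap Gw)$. In particular, $s\le R(C)$.

Fix one tile $T$ from each orbit, with a finite list of nonzero functionals $\phi$ whose nonnegativity defines it. By Lemma 1, we may include in the list, for each $i$, a functional $\lambda_{Ti}$ that depends only on the $V_i$ component. For $J\subset\{1,\dots,k\}$ put $V_J=\bigoplus_{j\in J}V_j$, and for $i\notin J$ put

$$E(T,J,i)=\{x\in V_i:\ \phi(x)>0\text{ for each listed }\phi\text{ that vanishes on }V_J\text{ but not on }V_i\}$$

This set lies in the open half-space $\{\lambda_{Ti}>0\}$ of $V_i$. Call $i$ *wide* for $(T,J)$ if the two sets are equal. Call $J$ *feasible* for $T$ if some $y_0\in V_J$ has $\phi(y_0)>0$ for every listed $\phi$ that does not vanish on $V_J$.

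*Case 1: some feasible pair $(T,J)$ has a set $I$ of at least $k/4$ wide indices.* For $i\in I$ choose $y_i\ne0$ in $V_i\cap\ker\lambda_{Ti}$. A listed functional that vanishes on $V_J$ restricts on $V_i$ to a multiple of $\lambda_{Ti}$, so it vanishes at $y_i$. All other listed functionals are positive at $y_0$. For small $\delta>0$, the $2^{\#I}$ equivalent points

$$y_0+\delta\sum_{i\in I}\pm y_i$$

therefore lie in $T$. Lemma 2 gives $R(C)\ge2^{k/4}$.

*Case 2: every feasible pair has fewer than $k/4$ wide indices.* Put $\pi(T,J,i)=0$ if $E=E(T,J,i)$ is empty, $\pi=1$ if $i$ is wide, and $\pi=1/2$ otherwise. In the last case, one of the functionals defining $E$ is linearly independent of $\lambda_{Ti}$ on $V_i$. So both $\pm E=E\cup(-E)$ and its complement have interior points.

We can thus choose finite nonempty sets $Q_i\subset V_i$ that avoid the kernels of all nonzero restrictions of listed functionals, and that meet both $\pm E$ and its complement whenever $\pi=1/2$. Independently for each $i$, let $P_i$ be a uniformly random subset of $Q_i$ of odd size. Then $\#(P_i\cap\pm E)$ is odd with probability exactly $\pi(T,J,i)$.

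Fix an ordering $i_1,\dots,i_k$ and let $J_r=\{i_1,\dots,i_{r-1}\}$. For $x\in\prod Q_i$ and small $\epsilon>0$, the point $\sum_r\epsilon^rx_{i_r}$ lies on no wall, and hence in exactly one tile. The sign of each listed functional at this point is that of its first nonzero term. It follows that exactly one representative $T$ satisfies

$$x_{i_r}\in\pm E(T,J_r,i_r)\quad\text{for all }r$$

These $s$ product sets therefore partition $\prod P_i$. That set has odd size, so some part has odd size. Taking probabilities,

$$1\le\sum_T\prod_{r=1}^k\pi(T,J_r,i_r)\tag{5.2}$$

Now average over a uniformly random ordering, revealed one index at a time. As long as the product for $T$ is nonzero, the revealed set is feasible: take $y_0=\sum\epsilon^rx_{i_r}$ with each $x_{i_r}\in E(T,J_r,i_r)$. When $j$ indices remain, the next factor consequently has conditional mean at most

$$\min\left\{1,\ \frac12+\frac{k}{8j}\right\}$$

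This is at most $3/4$ when $j\ge k/2$, which holds for at least $k/2$ values of $j$. It is at most $2/3$ when $j\ge3k/4$, which holds for at least $k/4$ values. Inequality 5.2 gives

$$1\le s\,(3/4)^{k/2}(8/9)^{k/4}=s\,2^{-k/4}$$

Hence $R(C)\ge s\ge2^{k/4}$. □

## 6 Implications

The equivalent vectors counted above lie on the boundary of the search set, which has measure zero. They nevertheless affect an open set of learning problems. Chen *et al.* argued that confining a search to the wedge brings no obvious benefit. We can add that, with one hidden layer, confinement to any convex search set creates false minima for some targets.

Let $\rho$ be a probability density on a compact set $A\subset R^n$, positive on some nonempty open set. For a target weight vector $v$, consider the mean squared error

$$F_v(w)=\int_A|\mathbf y'(\mathbf x,w)-\mathbf y'(\mathbf x,v)|^2\rho(\mathbf x)\,d\mathbf x$$

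Following Sussmann (1992), call a network with one hidden layer *irreducible* if every hidden unit has nonzero input and output weight vectors, and no two units have incoming weights, including the bias, that agree up to sign. We use the known fact that at an irreducible network the partial derivatives of $\mathbf y'$ with respect to the weights are linearly independent on every nonempty open set of inputs (Fukumizu 1996; see Bioli *et al.* 2026 for any number of outputs).

**Theorem 5.** *Suppose the network has one hidden layer, and let $b=\min(n+1,M)$. For every convex search set $C$ there is a nonempty open set of targets $v$ for which $F_v$, restricted to $C$, has at least $(b!)^{\lfloor M/b\rfloor}-1$ local minima with positive error and nonzero gradient.*

**Proof.** Repeat the lower bound construction of Theorem 2 with two changes. First apply Lemma 4 with $J$ equal to all slots, and then split into plain blocks of size $b$ and a smaller remainder. Also, choose each $z_B$ within the $n+1$ incoming coordinates, which is possible since $b-1\le n$. Undoing the localizations gives a vector

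$$w^*=w_1+\epsilon_1\bigl(w_2+\epsilon_2(\cdots+\epsilon_sy)\bigr)$$

with at least $r=(b!)^{\lfloor M/b\rfloor}$ copies in $C$.

Take the vectors $p$ of Lemma 4 to have nonzero input and output parts, and take the $\epsilon_i$ small. All units are then close to the first vector $p$. Two units in different blocks have different incoming weights because of the first split that separates them. Two units in the same block differ by a nonzero multiple of $z_B$. Thus $w^*$ is irreducible.

The Hessian of $F_{w^*}$ at each copy of $w^*$ is twice the Gram matrix of the partial derivatives, so it is positive definite. Choose disjoint closed balls about $r$ copies in $C$ on which it remains so. For $v$ near $w^*$, the function $F_v$ is strictly convex on each ball and is smaller at the center than anywhere on the bounding sphere. Its only critical point in the ball is a copy of $v$, where it vanishes.

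The minimizer of $F_v$ on the intersection of each ball with $C$ is therefore a local minimum on $C$. If $v$ also lies in the interior of a tile, exactly one copy of $v$ belongs to $C$. At least $r-1$ of these minima then have positive error and nonzero gradient. □

Closedness and convexity are both needed for large redundancy. With one hidden layer, lexicographic ordering gives a convex set, not closed, that meets each orbit exactly once (Dyer and Lehrer 2017).

In the other direction, consider the closed set $\{w:h(w)\ge h(gw)\text{ for all }g\}$ defined by a polynomial $h$, as in Erascu and Middeke (2026). It meets every orbit, and a standard dimension count bounds its redundancy. If $h$ ranges over polynomials of degree at most $q+1$, equality of its values at $q+2$ distinct copies of $w$ imposes $q+1$ independent linear conditions on $h$, while $w$ has only $q$ coordinates. So for almost every $h$ the set contains at most $q+1$ copies of any vector.

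Two questions remain open. We have not determined the best constant per unit in Theorem 2. Nor have we been able to remove the face to face hypothesis from Theorem 3. For arbitrary convex search sets in deep networks, only the bounds of Theorems 1 and 4 are established.
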